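\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Convergence to the Ground State in the Neural Tangent Kernel Limit:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinitely wide neural quantum state, trained to minimize the energy, follows a
gradient flow governed by a fixed neural tangent kernel. Kol-Namer and Goldstein bounded
its convergence rate in three cases, according to how the kernel is aligned with the
Hamiltonian. We give a short, self-contained proof of their theorem. By pairing the
velocity of the state with its whole excited component, rather than with each excited
level in turn, we obtain a single differential inequality valid for every kernel. All the
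low-energy bounds of the theorem follow at once, with better constants. We also show that
the conventions on normalization and on the origin of time under which the theorem has to
be read cannot be dropped.
\end{abstract}

\section*{I. Introduction}

Neural Quantum States (NQS) are widely used as variational ground states of many-body
spin systems \cite{CT}. Their usefulness depends on how fast training finds a good state.
This question becomes tractable at infinite width, where the network enters the dynamics
only through a constant matrix $\Theta$, the Neural Tangent Kernel (NTK) \cite{JGH}.
Kol-Namer and Goldstein \cite{KG} studied energy minimization in this limit for networks
that output the amplitudes of the state. (Networks that output their logarithms lead to a
different flow \cite{LPP}.) The main quantitative result of \cite{KG}, Theorem~2 there,
bounds the decay of the energy for a general kernel, for a kernel having the ground state
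as an eigenstate, and for a kernel commuting with the Hamiltonian $H$.

The only proof of this theorem that we know of is the original one, and most of its work
goes into the low-energy regime. For $N$ spins, it divides half of the energy dissipation
into $2^N-1$ shares, applies the Cauchy--Schwarz inequality to each share with a different
excited eigenstate, and estimates the resulting sum. The commuting case needs a second
expansion. A third rate appearing in the statement, the one involving the smallest
eigenvalue of $\Theta$, is not derived.

Here we replace these arguments by one observation. In the metric $\Theta^{-1}$ the
velocity is orthogonal to the state. Its inner product with the excited component of the
state is therefore minus its inner product with the ground component, which is known
exactly. One application of Cauchy--Schwarz then treats all excited levels together, for
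any kernel, and the three rates of \cite{KG} turn out to be lower estimates of a single
constant.

From \cite{KG} we keep the conserved norm, the Cauchy--Schwarz step involving the ground
state, the use of a Riccati inequality, and the growth of the ground state amplitude in
the second case. All of these are derived again below. The method also has antecedents in
numerical linear algebra, where $\Theta$ would be called a preconditioner. Lower bounds on
the gradient of the Rayleigh quotient in terms of its value (Polyak--{\L}ojasiewicz
inequalities) are known for $\Theta=I$ \cite{ZRS,AV}. Pairing the gradient with a
direction leading to the minimizer is central to \cite{AV} and, with a preconditioner, to
\cite{AKSV}, which is the closest in spirit to our argument. Sharp rates for discrete
preconditioned iterations are found in \cite{Ov,KN}. We use no result of these works.

Sec.~II sets up the flow and our conventions, and Sec.~III introduces the two constants
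that control it. The theorems are stated in Sec.~IV and we conclude in Sec.~V. The proofs
are in App.~A, and App.~B shows why the conventions are needed.

\section*{II. General framework and definitions}

\subsection*{II.A The Flow}

Let $H$ be a real symmetric matrix of size $2^N$ with a unique ground state $\ket{g}$.
We measure all energies from the ground state energy, so $H\ket{g}=0$. The vectors
$\ket{g}$ and $\ket{i}$, $1\le i\le2^N-1$, form an orthonormal eigenbasis, with
$H\ket{i}=E_i\ket{i}$ and gap $\Delta=\min_iE_i>0$. The NTK $\Theta$ may be any real
positive definite matrix, with extreme eigenvalues $\Theta_{\min}$ and $\Vert\Theta\Vert$.
When $[H,\Theta]=0$ we take a common eigenbasis, as does the proof in \cite{KG}. For a real
nonzero state $\ket{\psi}$ we write
\[
n=\braket{\psi|\psi},\qquad E=\frac{\braket{\psi|H|\psi}}{n},\qquad
\psi_g=\braket{g|\psi},\qquad p=\frac{\psi_g^2}{n}.
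\]
In \cite{KG} the energy $E$ is denoted by $\braket{E}-E_g$ and the overlap $p$ by
$\tilde\psi_g^2$. The training dynamics is
\begin{equation}
\ket{\dot\psi}=\frac1n\,\Theta\,(E-H)\ket{\psi}.\label{eq:flow}
\end{equation}

In terms of the inner product $(x,y)\equiv\braket{x|\Theta^{-1}|y}$,
Eq.~(\ref{eq:flow}) reads $(x,\dot\psi)=\braket{x|E-H|\psi}/n$ for all $x$. Choosing
$x=\psi,\dot\psi,g$, and noting that $\dot E=2\braket{\dot\psi|H-E|\psi}/n$, we get
\begin{equation}
(\psi,\dot\psi)=0,\qquad(\dot\psi,\dot\psi)=-\frac{\dot E}{2},\qquad
(g,\dot\psi)=\frac{E\psi_g}{n}.\label{eq:id}
\end{equation}
Thus $(\psi,\psi)$ is conserved, so the solution exists for all times, and $E$ never
increases.

\subsection*{II.B Conventions}

The statement of Theorem~2 in \cite{KG} leaves three points implicit. App.~B shows that
it is false if any one of them is omitted.
\begin{enumerate}
\item Rescaling the initial state rescales time. As in the proof in \cite{KG}, we fix
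$(\psi,\psi)=1$. Consequently, at all times,
\begin{equation}
\Theta_{\min}\le n\le\Vert\Theta\Vert.\label{eq:n}
\end{equation}
\item In the low-energy bounds, time is counted from a moment at which the energy is
already low.
\item The constant $a$ of Case (3) depends on the scale of the kernel. In that case only,
we assume $\Theta_{\min}\le1$. This is implied by the normalization $\Vert\Theta\Vert=1$
used in \cite[Sec.~III]{KG}.
\end{enumerate}

\section*{III. Kernel Properties}

We attach one positive constant to the ground state and one to its orthogonal complement,
\begin{equation}
\mu=\frac{1}{\Vert\Theta\Vert\,(g,g)},\qquad
\lambda=\frac{1}{\Vert\Theta\Vert}\,
\min_{v\ne0,\ \braket{g|v}=0}\frac{\braket{v|H|v}}{(v,v)}.\label{eq:const}
\end{equation}
The second is the gap of $H$ as measured by the kernel. Substituting
$\ket{v}=\sum_ic_iE_i^{-1/2}\ket{i}$ shows that $\Vert\Theta\Vert\lambda=1/\Vert M\Vert$,
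where $M$ is the positive definite matrix $M_{ij}=\braket{i|\Theta^{-1}|j}/\sqrt{E_iE_j}$.
The following properties serve only to compare $\lambda$ with the rates of \cite{KG}.
\begin{enumerate}
\item $\Vert\Theta\Vert\lambda\ge\Delta\Theta_{\min}$, since
$\braket{v|H|v}\ge\Delta\braket{v|v}\ge\Delta\Theta_{\min}(v,v)$ in Eq.~(\ref{eq:const}).
\item $\Vert\Theta\Vert\lambda\ge\frac{1}{2^N-1}\min_i\frac{E_i}{\braket{i|\Theta^{-1}|i}}$,
since $\Vert M\Vert\le\operatorname{Tr}M\le(2^N-1)\max_iM_{ii}$.
\item If $[H,\Theta]=0$ then $\Vert\Theta\Vert\lambda=\min_iE_i\braket{i|\Theta|i}$,
since $M$ is diagonal.
\end{enumerate}

\section*{IV. Main Results}

We number the theorems as in \cite{KG}. Their proofs, given in App.~A, are independent of
each other.

\subsection*{IV.A Convergence}

\begin{thm}
Every solution of Eq.~(\ref{eq:flow}) converges to a fixed point. The fixed points are
the eigenvectors of $H$, and the (Lyapunov) stable ones are exactly those proportional to
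$\ket{g}$.
\end{thm}

In \cite{KG} convergence is inferred from the monotonicity of the energy. When excited
levels are degenerate this alone does not force the state to have a limit, so we include
a complete argument. Our main subject is the quantitative statement.

\begin{thm}
Let $C>2$, and let $p_*$ be the infimum of $p$ over the duration of the optimization.
Consider the low-energy bound
\begin{equation}
E(s+t)\le\frac{E(s)}{e^{bt}+E(s)\frac{a}{2b}\left(e^{bt}-1\right)}
\qquad\text{for }E(s)\le\frac{\Delta}{C},\quad t\ge0.\label{eq:low}
\end{equation}
\textbf{Case (1)}: For every $\Theta$, we have $E(t)\le E(0)e^{-a\Delta t}$ whenever
$E(t)\ge\Delta/C$, and Eq.~(\ref{eq:low}) holds, with
\[
a=\frac{p_*}{C\Vert\Theta\Vert\braket{g|\Theta^{-1}|g}},\qquad
b=\frac{C-1}{C^2\Vert\Theta\Vert}\max\left(\frac{1}{2^{N+1}-2}
\min_i\frac{E_i-\Delta/C}{\braket{i|\Theta^{-1}|i}},\ \Delta\Theta_{\min}\right).
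\]
\textbf{Case (2)}: If $\ket{g}$ is an eigenvector of $\Theta$, then in addition
$E(t)\le Ae^{-\alpha\Delta t}$ whenever $E(t)\ge\Delta/C$, with
\[
\alpha=\frac{2\braket{g|\Theta|g}}{C\Vert\Theta\Vert},\qquad
A=\frac{\Vert\Theta\Vert^2}{\Theta_{\min}^2}\frac{\Vert H\Vert}{p(0)}
\qquad(A=\infty\text{ if }p(0)=0).
\]
\textbf{Case (3)}: If $[H,\Theta]=0$, then Case (2) applies, and Eq.~(\ref{eq:low}) also
holds with
\[
a=\frac{\Theta_{\min}\,p(0)\braket{g|\Theta|g}}{C\Vert\Theta\Vert},\qquad
b=\frac{C-1}{C^2\Vert\Theta\Vert}\min_i\braket{i|\Theta|i}\left(E_i-\frac{\Delta}{C}\right).
\]
\end{thm}

These are the constants of \cite{KG}. The assumption made there in Case (1), that the
overlap never vanishes, is not needed. The proof rests on the inequality
\begin{equation}
-\dot E\ge\mu\,p\,E^2+\lambda\,p^2E,\label{eq:key}
\end{equation}
which holds for every kernel and at every energy. It yields Eq.~(\ref{eq:low}) with
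\[
a=\mu,\qquad b=\lambda/4,
\]
and this single bound contains all the low-energy bounds listed above. Its constants
depend neither on $C$ nor on the earlier history of the overlap. The explicit factor
$2^{-N}$ in Case (1) enters only when the norm of $M$ is replaced by its trace. In
Case (2) the proof gives the smaller prefactor
$\Vert\Theta\Vert E(0)/(\Theta_{\min}p(0))$.

\subsection*{IV.B Reaching Low Energy}

Case (1) guarantees that an energy $E(0)>\Delta/C$ falls to $\Delta/C$ within the time
$\frac{C}{\Delta\mu p_*}\ln\frac{CE(0)}{\Delta}$. As a by-product, Eq.~(\ref{eq:id})
gives a second estimate.

\begin{prop}
If $p_*>0$, then $E(t)\le2/(t\sqrt{\mu p_*})$ for $t>0$.
\end{prop}

The threshold is therefore reached within the time $2C/(\Delta\sqrt{\mu p_*})$. This is a
quadratic improvement in the dependence on $\mu p_*$, which is small when the kernel is
poorly aligned with the ground state.

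\section*{V. Conclusions and Future Outlook}

The convergence theorem of \cite{KG} follows from splitting the state into two components
and using the identities in Eq.~(\ref{eq:id}). No expansion of the dynamics in excited
states is needed, and the commuting case requires no argument of its own. The constants
$\mu$ and $\lambda$ depend on the basis in which $H$ is presented to the network. It would
be interesting to know whether $\lambda$, like the metrics proposed in \cite{KG}, favors
bases in which $H$ is stoquastic.

\section*{Appendix}

\subsection*{App. A Proofs for Sec. IV}

\subsubsection*{Convergence Rates}

\begin{lem}
Eq.~(\ref{eq:key}) holds at all times.
\end{lem}

\begin{proof}
We may assume $E>0$. Let $v=\psi-\psi_g\,g$ be the excited component of the state. By
Eq.~(\ref{eq:id}), $(v,\dot\psi)=-\psi_g(g,\dot\psi)=-pE$. Cauchy--Schwarz gives
\[
\frac{pE^2}{n}=(g,\dot\psi)^2\le-\frac{\dot E}{2}\,(g,g),\qquad
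p^2E^2=(v,\dot\psi)^2\le-\frac{\dot E}{2}\,(v,v).
\]
Since $n\le\Vert\Theta\Vert$ and $\braket{v|H|v}=nE$, Eq.~(\ref{eq:const}) gives
$n\,(g,g)\le1/\mu$ and $(v,v)\le E/\lambda$. Hence each of $\mu pE^2$ and $\lambda p^2E$
is at most $-\dot E/2$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Low energy, all cases.} We may assume $E(s+t)>0$. On $[s,s+t]$ we have
$\Delta(1-p)\le E\le\Delta/2$, the first inequality being Eckart's bound \cite{Eck}, that
is, $\braket{v|H|v}\ge\Delta\braket{v|v}$. Thus $p\ge1/2$, and dividing
Eq.~(\ref{eq:key}) by $E^2$ gives
\[
\frac{d}{d\tau}\frac1E\ge\frac a2+\frac bE
\qquad\text{for all }0\le a\le\mu,\quad0<b\le\frac\lambda4 .
\]
So $e^{-b\tau}\left(\frac{1}{E(\tau)}+\frac{a}{2b}\right)$ is nondecreasing on $[s,s+t]$,
and comparing the endpoints gives Eq.~(\ref{eq:low}). The listed values of $a$ are
$\mu p_*/C$ and $\mu\Theta_{\min}p(0)/C$, both at most $\mu$. The listed values of $b$ are
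at most $\lambda/4$ by Sec.~III, because $(C-1)/C^2\le1/4$.

\emph{High energy.} Suppose $E(t)\ge\Delta/C$, so that $E\ge\Delta/C$ on $[0,t]$. There
Eq.~(\ref{eq:key}) gives $-\dot E\ge(\mu p_*/C)\Delta E$, which integrates to the bound of
Case (1). If $\ket{g}$ is an eigenvector of $\Theta$, the last identity in
Eq.~(\ref{eq:id}) reads $\dot\psi_g=\braket{g|\Theta|g}E\psi_g/n$. Hence
$\psi_g^2(t)\ge\psi_g^2(0)e^{\alpha\Delta t}$, and by Eq.~(\ref{eq:n})
\[
1\ge p(t)\ge\frac{\Theta_{\min}}{\Vert\Theta\Vert}\,p(0)\,e^{\alpha\Delta t},
\qquad\text{so}\qquad
E(t)\le E(0)\le\frac{\Vert\Theta\Vert}{\Theta_{\min}}\frac{E(0)}{p(0)}\,e^{-\alpha\Delta t}
\le Ae^{-\alpha\Delta t}.
\]
This covers Case (3) as well, since a kernel commuting with $H$ preserves its
one-dimensional ground space.
\end{proof}

\subsubsection*{The Remaining Statements}

\begin{proof}[Proof of Theorem 1]
Since $\Theta$ is invertible, the fixed points are the solutions of
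$H\ket{\psi}=E\ket{\psi}$.

For convergence we may rescale time so that Eq.~(\ref{eq:n}) holds. The energy decreases
to a limit $E_\infty$. Put $\delta=E-E_\infty$, and choose $\gamma>0$ such that $H$ has no
eigenvalue strictly between $E_\infty$ and $E_\infty+\gamma$. Then
$(H-E_\infty)(H-E_\infty-\gamma)\ge0$. Taking the expectation value shows that the
variance $V=\braket{\psi|(H-E)^2|\psi}/n$ satisfies $V\ge\delta(\gamma-\delta)$, which is
Temple's inequality \cite{Tem}. Therefore
\[
-\dot\delta=2(\dot\psi,\dot\psi)\ge\frac{2\Theta_{\min}}{\Vert\Theta\Vert}\,V
\ge\frac{2\Theta_{\min}}{\Vert\Theta\Vert}\,\delta(\gamma-\delta),
\]
and $\delta$ decays exponentially once it is below $\gamma/2$. By Cauchy--Schwarz,
$\int_k^{k+1}(\dot\psi,\dot\psi)^{1/2}dt\le\sqrt{\delta(k)/2}$, which is summable over the
integers $k\ge0$. As in the classical argument of {\L}ojasiewicz, the trajectory has finite
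length and hence a limit. The limit is nonzero by Eq.~(\ref{eq:n}), and it is a fixed
point because the equation is autonomous.

If $\ket{\phi}$ is an excited eigenvector, then $\ket{\phi}+\epsilon\ket{g}$ has strictly
lower energy for every $\epsilon\ne0$. The solution starting there converges to an
eigenvector of lower energy, which is orthogonal to $\ket{\phi}$. So $\ket{\phi}$ is
unstable. For a solution starting near $c\ket{g}$ with $c\neq0$, the quantity
$1-p\le E(0)/\Delta$ stays small and $(\psi,\psi)$ stays near $c^2(g,g)$. The solution
therefore stays near $\pm c\ket{g}$, and by continuity near $c\ket{g}$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
The amplitude $\psi_g$ does not change sign, so we may take it positive. On $[0,t]$,
Eqs.~(\ref{eq:id}) and (\ref{eq:n}) show that $(g,\psi)$ increases at the rate
$E\sqrt{p/n}\ge E(t)\sqrt{p_*/\Vert\Theta\Vert}$. Since $|(g,\psi)|\le\sqrt{(g,g)}$, we
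obtain $tE(t)\sqrt{p_*/\Vert\Theta\Vert}\le2\sqrt{(g,g)}$.
\end{proof}

\subsection*{App. B Necessity of the Conventions}

Take one spin with $H=\operatorname{diag}(0,1)$, $\Theta=\theta I$ and $(\psi,\psi)=\nu$.
Then $\Delta=1$, $p=1-E$ and $\dot E=-2E(1-E)/\nu$, so for $0<E(0)<1$
\[
E(t)=\frac{1}{1+\epsilon e^{2t/\nu}},\qquad\epsilon=\frac{p(0)}{E(0)}.
\]
We drop the conventions of Sec.~II.B one at a time.
\begin{enumerate}
\item Let $\theta=1$. The constants of Theorem~2 do not depend on $\nu$, whereas
$E(t)\to E(0)$ for each $t$ as $\nu\to\infty$. The bounds therefore fail for large $\nu$.
\item Let $\theta=\nu=1$. The energy reaches $1/C$ at the time
$T=\frac12\ln\frac{C-1}{\epsilon}$. If Eq.~(\ref{eq:low}) could be used at that time with
$s=0$ even though $E(0)>1/C$, it would give $1/C\le e^{-bT}$. This fails as
$\epsilon\to0$, since $b>0$ does not depend on $\epsilon$.
\item Let $\nu=1$ and $E(0)\le1/C$. In Case (3) neither $E(t)$ nor $b$ depends on
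$\theta$, while $a=\theta p(0)/C$. For $s=0$ and $t>0$, the right-hand side of
Eq.~(\ref{eq:low}) tends to zero as $\theta\to\infty$, so the bound fails for large
$\theta$.
\end{enumerate}

\end{document}
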